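\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\vol}{vol}

\title{DIRECT-SUM LOWER BOUNDS FOR FULLY CONNECTED DEEP NEURAL NETWORKS IN ADDITIVE MODELS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{tang2025} evaluates a local polynomial with $D$ coefficients by a fully connected ReLU network with about $\sqrt D$ hidden units. This note shows where that square-root rule stops. Consider sums of $d$ linear splines in separate variables, each with $N$ knots, where $N$ exceeds an absolute constant, and let $D=dN$. For $p\ge1$, a fully connected network with layers of equal width needs at least a constant times $\sqrt{D\min\{d,p\}}$ units to approximate all such sums with uniform error $D^{-p}$, whatever its depth and weights. The bound is attained up to a constant when $p\ge d$ or $N\ge d^4$. Arguments based on parameter counts, entropy or VC dimension cannot go beyond $\sqrt D$. For sums of $T$ Sobolev functions of disjoint groups of variables, we show that $T$ parallel copies of Tang's network are optimal, up to a logarithmic factor, among constructions whose weights are affine in the components. When $T$ is at most a small power of the inverse error, a deeper network with non-affine weights replaces the factor $T$ by $\sqrt T$, up to a logarithm.
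\end{abstract}

\section{Introduction}\label{sec:intro}

\citet[Theorem 3]{tang2025} approximates a Sobolev ball of smoothness $\beta$ in dimension $d$, with error $\epsilon$, by a fully connected rectified linear unit (ReLU) network of width $\mathcal O(\epsilon^{-d/(2\beta)})$ and logarithmic depth. The underlying local polynomial has $D\asymp\epsilon^{-d/\beta}$ coefficients. They are arranged in a square weight matrix, so about $\sqrt D$ hidden units suffice. The variance term of \citet{farrell2021deep} grows like the square of the number of units, and the square root is what makes the resulting convergence rate optimal. For a single smoothness ball, little room is left. Related bounds were obtained by \citet{kohler2021rate}, \citet{lu2021deep} and \citet{yang2025optimal}, and \citet{nagler2026} has removed the remaining logarithmic factors.

\citet{tang2025} makes two further suggestions. One is that the construction can turn other architectures into fully connected ones at little cost. The other is that the bound for compositional functions, whose constant depends on the number of components but not directly on $d$, may be useful in high dimensions. Both lead to the same question. Suppose that the target is a sum of $d$ functions of separate covariates, each described by $N$ coefficients. Separate subnetworks use $d\sqrt N$ units, whereas the square-root rule predicts $\sqrt{dN}$. Can the components share units? The two answers differ by a factor $d$ in the variance term.

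We show that the answer depends on the accuracy. For additive linear splines with $N\ge d^4$ knots per covariate, $N$ large, the least number of units in a fully connected network of equal layer widths that achieves error $(dN)^{-p}$, $p\ge1$, is of exact order
\begin{equation}\label{eq:law}
\sqrt{dN\min\{d,p\}}.
\end{equation}
The square-root rule is therefore correct for bounded $p$. It deteriorates as $p$ grows, although the number of coefficients does not change, and from $p=d$ onwards separate subnetworks are optimal. The lower bound does not need $N\ge d^4$. It places no restriction on the depth, on the size of the weights, or on how the weights are chosen.

The usual lower bounds for networks of unrestricted depth compare the richness of the target class with that of the network class. They use the number of parameters \citep{devore1989optimal,daubechies2022nonlinear}, the VC dimension \citep{yarotsky2017error,bartlett2019nearly}, or metric entropy \citep{nagler2026}. None of these comparisons can give more than $\sqrt{dN}$ here (Remark \ref{rem:counting}). Counting linear pieces, as in \citet{telgarsky2016benefits}, gives only $d\log N$ when the depth is free. On the constructive side, the conversions of \citet{vardi2022width} and \citet{stier2026} reduce the width of a network but not its number of units. To our knowledge, \eqref{eq:law} is new.

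Our proof starts from the backpropagation formula. The gradient of a network with respect to its weights is a quadratic function of a vector whose length is about twice the number of units. We show that quadratic maps in few variables stay far from the evaluation functionals of an additive model. The dimension count used for this comes from arithmetic circuit complexity \citep{shoup1997lower,raz2010elusive}. We need a version that tolerates errors, and then a volume estimate that passes from gradients to function values. That estimate is in the spirit of the quantitative Sard theorems of \citet{yomdin2004tame}. The upper bound reschedules the bit extraction of \citet{bartlett1998almost}.

For smooth components, the same method identifies the limit of Tang's approach. The weights in that construction are affine in the target. We prove that any construction with this property needs a number of units proportional to the number $T$ of components, when these depend on disjoint groups of covariates. With non-affine weights the factor drops to about $\sqrt T$, provided that $T$ is at most a small power of the inverse error. \citet{yarotsky2018optimal} showed that discontinuous choices of weights can save parameters, but that saving is offset by depth in the variance term. Here the variance term itself falls by a power of $T$.

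Section \ref{sec:splines} recalls the setting and states the results for splines. Section \ref{sec:smooth} treats smooth components and estimation, and Section \ref{sec:conclusion} concludes. Lemmas and proofs are in the Appendix.

We write $[N]=\{1,\dots,N\}$. For vectors, $\norm{\cdot}$ is the Euclidean norm, and $\norm{\cdot}_1$ and $\norm{\cdot}_\infty$ have their usual meaning. For functions, $\norm{\cdot}_\infty$ is the supremum over the cube on which the target is defined, and $\norm{g}_{L_2(X)}^2=\E[g(\mathbf X)^2]$. Positive constants $c$ and $C$ may change from line to line.

\section{Additive splines}\label{sec:splines}

We first fix the network classes and recall the approximation theorem of \citet{tang2025}. We then state our bounds and explain the argument.

\subsection{Settings and results in \citet{tang2025}}\label{sec:setting}

Let $\sigma(u)=\max(u,0)$. A feedforward architecture has $d$ inputs, hidden units $1,\dots,U$ arranged in $L\ge1$ layers, and an output unit $U+1$. Unit $i$ computes
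\begin{equation}\label{eq:unit}
z_i=\sum_{l\to i}\theta_{il}h_l .
\end{equation}
Each $h_l$ is the constant $1$, an input, or the value $h_l=\sigma(z_l)$ of a hidden unit in any earlier layer. The architecture specifies which connections $l\to i$ are present, and $W$ is their number. The network with weights $\theta\in\R^W$ computes $F(\theta,\x)=z_{U+1}$. An architecture \emph{approximates} a class $\mathcal F$ with error $\epsilon$ if, for every $f\in\mathcal F$, some $\theta$ satisfies $\norm{F(\theta,\cdot)-f}_\infty\le\epsilon$.

A fully connected network, or multilayer perceptron (MLP), of width $H$ and depth $L$ has $H$ units in each hidden layer. Every unit is connected to the constant and to the whole preceding layer, and to nothing else. Thus $U=HL$, and
\begin{equation}\label{eq:WL}
WL\le4U^2\quad\text{if }H\ge d,\qquad\qquad WL\ge U^2/2\quad\text{if }L\ge2.
\end{equation}
Up to logarithms, the variance term in \citet[Theorem 2]{farrell2021deep} for a sample of size $n$ is $WL/n$. This is why we measure an MLP by $U$.

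For $\beta\in\mathbb N_+$, let $\mathcal W^{\beta,\infty}([-1,1]^d)$ be the set of functions whose weak derivatives of orders $0,\dots,\beta$ are bounded by one.

\begin{theorem}[{\citealp[Theorem 3]{tang2025}}]\label{th:tang}
For $\epsilon\in(0,1)$, an MLP with $H\le C\epsilon^{-d/(2\beta)}$ and $L\le C(\log(1/\epsilon)+1)$ approximates $\mathcal W^{\beta,\infty}([-1,1]^d)$ with error $\epsilon$, where $C=C(\beta,d)$.
\end{theorem}

In the proof of this theorem, the only weights that depend on the target are fixed multiples of its Taylor coefficients on a grid. We return to this feature in Section \ref{sec:affine}.

\subsection{Our approach}

Let $-1=t_1<\dots<t_N=1$ be equally spaced. Let $\mathcal S_N$ be the set of continuous functions from $[-1,1]$ to $[0,1]$ that are affine between consecutive knots, and define
\begin{equation*}
\mathcal S_{N,d}\coloneqq\Big\{\x\mapsto\sum_{j=1}^d g_j(x_j):\ g_1,\dots,g_d\in\mathcal S_N\Big\},\qquad D\coloneqq dN.
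\end{equation*}
Every member of $\mathcal S_{N,d}$ is itself a sparse network, with one hidden layer and $\mathcal O(D)$ weights. Our first result says that a network for this class must either have as many units as separate subnetworks would use, or pay in $WL$ for every further digit of accuracy.

\begin{theorem}[General Feedforward Architecture]\label{th:general}
There are absolute constants $c>0$ and $N_0$ with the following property. Let $d\ge1$, $N\ge N_0$ and $p\ge1$. If a feedforward ReLU architecture approximates $\mathcal S_{N,d}$ with error $D^{-p}$, then
\begin{equation*}
U\ge c\,d\sqrt N\qquad\text{or}\qquad WL\ge c\,Dp .
\end{equation*}
\end{theorem}

For an MLP both alternatives bound the same quantity, and the result is sharp.

\begin{theorem}[Multilayer Perceptron]\label{th:mlp}
There are absolute constants $c,C>0$ and $N_0$ such that, for $d\ge1$, $N\ge N_0$ and $p\ge1$,
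\begin{enumerate}
\item[(a)] every MLP that approximates $\mathcal S_{N,d}$ with error $D^{-p}$ has $HL\ge c\sqrt{D\min\{d,p\}}$, and
\item[(b)] if $p\ge d$ or $N\ge d^4$, some MLP with $HL\le C\sqrt{D\min\{d,p\}}$ approximates $\mathcal S_{N,d}$ with error $D^{-p}$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:counting}
The univariate class $\mathcal S_D$ has $D$ coefficients, as does $\mathcal S_{N,d}$. At scale $D^{-p}$, both classes have metric entropy of order $Dp\log D$. Yet $\mathcal S_D$ is represented exactly with $\mathcal O(\sqrt D)$ units (Lemma \ref{le:known}). An argument that sees only the dimension or entropy of the target class, or the number of points it shatters, therefore cannot prove part (a).
\end{remark}

\begin{remark}
The sparse networks that define $\mathcal S_{N,d}$ have $WL=\mathcal O(D)$. By \eqref{eq:WL}, converting them to an MLP of depth at least two multiplies this by a factor of order at least $\min\{d,p\}$. For an exact conversion the factor is of order $d$.
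\end{remark}

The proofs are in Appendices \ref{proof:general} and \ref{proof:mlp}. To describe the idea, let $a=(g_j(t_m))_{j,m}\in[0,1]^D$ collect the coefficients of a target $f_a$. For $y\in[N]^d$, put
\begin{equation}\label{eq:phi}
\x_y=(t_{y_1},\dots,t_{y_d}),\qquad \phi(y)=(e_{y_1},\dots,e_{y_d})\in(\R^N)^d,
\end{equation}
where $e_1,\dots,e_N$ is the standard basis. Then $f_a(\x_y)=\phi(y)^\top a$. Suppose for a moment that the representation were exact, with weights that are differentiable in $a$. Then $\phi(y)$ would be the image of the gradient $\nabla_\theta F(\theta,\x_y)$ under a linear map that does not depend on $y$. The entries of this gradient are products of two numbers, one for each end of a connection. All $N^d$ vectors $\phi(y)$ would thus lie in the image of one quadratic map in about $2U$ variables. Lemma \ref{le:quadratic} shows that this forces $U\ge cd\sqrt N$.

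For approximate representations the weights may jump as $a$ varies, and part (b) shows that such jumps help. We therefore prove that, when $U$ is small, every linearization of the network misses a fixed fraction of the directions in the additive model. Each activation pattern can then serve only a set of targets whose volume is roughly $D^{-cDp}$. On a suitable set of polynomially many inputs there are only $D^{\mathcal O(WL)}$ patterns, which gives the second alternative.

\section{Sums of smooth functions}\label{sec:smooth}

The example of a compositional function in \citet[Section 3.1]{tang2025} is the interaction model of \citet{stone1994use}. We study its version with disjoint index sets. Let $d=Td_*$, split $\x$ into blocks $\x^1,\dots,\x^T\in[-1,1]^{d_*}$, and define
\begin{equation*}
\mathcal A_T\coloneqq\Big\{\x\mapsto\sum_{j=1}^T f_j(\x^j):\ f_1,\dots,f_T\in\mathcal W^{\beta,\infty}([-1,1]^{d_*})\Big\}.
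\end{equation*}
Here $T$ counts components. Constants in this section may depend on $\beta$ and $d_*$, but not on $T$. By Theorem \ref{th:tang}, $T$ parallel subnetworks approximate $\mathcal A_T$ with error $T\epsilon$ and use
\begin{equation}\label{eq:parallel}
U\le C\,T\epsilon^{-\frac{d_*}{2\beta}}(\log(1/\epsilon)+1)
\end{equation}
units. Subsection \ref{sec:affine} shows that the factor $T$ cannot be improved by constructions of the same kind. Subsection \ref{sec:free} improves it by a construction of a different kind.

\subsection{Weights that are affine in the target}\label{sec:affine}

\begin{definition}
An \textbf{affine construction} with error $\eta$ consists of a feedforward architecture and an affine map $(f_1,\dots,f_T)\mapsto\theta\in\R^W$ such that $\norm{F(\theta,\cdot)-\sum_jf_j}_\infty\le\eta$ for all $f_1,\dots,f_T\in\mathcal W^{\beta,\infty}([-1,1]^{d_*})$.
\end{definition}

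The weights of every layer may depend on the target, and the output need not be linear in it. Parallel copies of the network of \citet{tang2025}, or of \citet[Theorem 1]{yarotsky2017error}, are affine constructions.

\begin{theorem}[Affine Constructions]\label{th:affine}
There are $c,\epsilon_0>0$, depending only on $\beta$ and $d_*$, such that for all $T\ge1$ and $0<\epsilon\le\epsilon_0$, every affine construction with error $T\epsilon$ has
\begin{equation*}
U\ge c\,T\epsilon^{-\frac{d_*}{2\beta}}.
\end{equation*}
The same holds if each hidden unit has its own arbitrary activation function.
\end{theorem}

Hence \eqref{eq:parallel} is optimal among affine constructions up to its logarithm, even if one allows more depth, skip connections or other activation functions.

\begin{remark}
Disjointness matters. For $d_*=2$, a local polynomial approximation of the model with all $\binom d2$ pairs is a quadratic form in $\mathcal O(d\epsilon^{-1/\beta})$ univariate features. As in the even-dimensional case of \citet{tang2025}, it can be evaluated with that many multiplications. Theorem \ref{th:affine} says that $d/2$ disjoint pairs already require this many units.
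\end{remark}

\subsection{Unrestricted weights}\label{sec:free}

The coefficients of a smooth function are needed only to polynomial accuracy. This corresponds to bounded $p$ in Theorem \ref{th:mlp}, where components can share units.

\begin{theorem}\label{th:free}
There is $C=C(\beta,d_*)$ with the following property. Let $\epsilon\in(0,1)$ and $T^4\le\epsilon^{-d_*/\beta}$, and put $\tau=T+\log(1/\epsilon)$. For every $\sum_jf_j\in\mathcal A_T$, the MLP with
\begin{equation*}
H=\big\lceil C\tau^{-1/2}\epsilon^{-\frac{d_*}{2\beta}}\big\rceil,\qquad L=\lceil C\tau\rceil
\end{equation*}
can represent, on $[-1,1]^d$, a function $\sum_j\tilde f_j(\x^j)$ with $\norm{\tilde f_j-f_j}_\infty\le\epsilon$ for all $j$. In particular, it approximates $\mathcal A_T$ with error $T\epsilon$ using $\mathcal O(\sqrt\tau\,\epsilon^{-d_*/(2\beta)})$ units.
\end{theorem}

For $\log(1/\epsilon)\le T\le\epsilon^{-d_*/(4\beta)}$, this is smaller than every affine construction by a factor of order $\sqrt T$. The components take turns in using the full width to retrieve numbers that each encode many coefficients. All these numbers are then decoded at the same time.

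The saving carries over to estimation.

\begin{assumption}\label{a:sample}
The observations are $n\ge2$ independent copies of $(Y,\mathbf X)\in[-M,M]\times[-1,1]^d$, where $M\ge1$. The regression function $f_*(\x)=\E[Y\mid\mathbf X=\x]$ belongs to $\mathcal A_T$, and the blocks $\mathbf X^1,\dots,\mathbf X^T$ are independent.
\end{assumption}

\begin{theorem}\label{th:rate}
Suppose that Assumption \ref{a:sample} holds and $T^4\le n^{d_*/(2\beta+d_*)}$. Let $\hat f$ be a least squares estimator over the MLP of Theorem \ref{th:free} with $\epsilon=n^{-\beta/(2\beta+d_*)}$, truncated at $\pm M$.\footnote{As usual, we assume that a measurable minimizer exists.} Then
\begin{equation*}
\E\norm{\hat f-f_*}_{L_2(X)}^2\le C\,(T+\log n)\,n^{-\frac{2\beta}{2\beta+d_*}}\log^2n,
\end{equation*}
where $C$ depends only on $\beta$, $d_*$ and $M$.
\end{theorem}

With parallel subnetworks and the best choice of $\epsilon$, the same proof gives the factor $T^{1+2\beta/(2\beta+d_*)}$ in place of $T$, apart from logarithms. Linear dependence on the number of components is what the minimax theory of additive models calls for \citep{raskutti2012minimax}. \citet{bhattacharya2024deep} obtain rates of this type with networks built around the component structure. The estimator in Theorem \ref{th:rate} is a plain MLP and does not use the grouping of the covariates.

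\section{Conclusion}\label{sec:conclusion}

The square-root rule of \citet{tang2025} does not extend to additive models without a cost. For additive splines, Theorem \ref{th:mlp} gives the exact order of that cost when $p\ge d$ or $N\ge d^4$. For smooth components on disjoint blocks, parallel subnetworks are nearly optimal as long as the weights are affine in the target. When the number of components grows slowly enough, deeper networks with non-affine weights do better.

Two questions remain open. We do not know whether Theorem \ref{th:mlp}(a) is sharp when both $p<d$ and $N<d^4$. We also do not know whether the saving in Theorem \ref{th:free} is possible at logarithmic depth.

\appendix

\section{Lemmas}

\subsection{Lemmas used in the lower bounds}

Fix an architecture. The \emph{gates} of the network at $(\theta,\x)$ form the vector $\gamma(\theta,\x)=(\mathbf 1\{z_i>0\})_{i\le U}$. For a fixed $\gamma\in\{0,1\}^U$, let $F_\gamma(\theta,\x)$ be the output obtained when $h_i=\sigma(z_i)$ is replaced by $h_i=\gamma_iz_i$. This is a polynomial in $\theta$ of degree at most $L+1$, and $F(\theta,\x)=F_{\gamma(\theta,\x)}(\theta,\x)$.

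The weight $\theta_{il}$ acts only through $z_i$. By the chain rule, $\partial F_\gamma/\partial\theta_{il}=\delta_ih_l$, where $\delta_i$ is the derivative of the output with respect to $z_i$. Hence, for all $\gamma$, $\theta$ and $\x$,
\begin{equation}\label{eq:cone}
\nabla_\theta F_\gamma(\theta,\x)\in\mathcal C\coloneqq\big\{(\delta_ih_l)_{l\to i}:\ \delta\in\R^{U+1},\ h\in\R^{U+d+1}\big\}.
\end{equation}
We call a map \emph{quadratic} if its coordinates are homogeneous polynomials of degree two. Every linear image of $\mathcal C$ is the image of a quadratic map in $2U+d+2$ variables.

The first lemma is standard. Part (a) goes back to \citet{warren1968lower}, and part (b) to \citet{bartlett1998almost}.

\begin{lemma}\label{le:signs}
\begin{enumerate}
\item[(a)] If $P_1,\dots,P_q$ are polynomials of degree at most $\Delta\ge1$ on $\R^v$, then $(\mathbf 1\{P_i>0\})_{i\le q}$ takes at most $(12q\Delta)^v$ values.
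\item[(b)] For any inputs $\x_1,\dots,\x_q$, the array $(\gamma(\theta,\x_i))_{i\le q}$ takes at most $(12qUL)^{WL}$ values as $\theta$ ranges over $\R^W$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $v\le q$, the number in (a) is at most $2(2eq\Delta/v)^v$; see \citet[Lemma 17]{bartlett2019nearly}. For $v>q$, it is at most $2^q$. For (b), fix the gates of the layers before a given layer, at all $q$ inputs. The at most $qU$ values $z_i$ in the given layer then agree with fixed polynomials in $\theta$ of degree at most $L$. By (a), the gates of that layer have at most $(12qUL)^W$ possibilities. Multiply over the $L$ layers.
\end{proof}

The next lemma is a version, tolerant of errors, of the dimension count of \citet{shoup1997lower} and \citet{raz2010elusive}.

\begin{lemma}\label{le:quadratic}
Let $Q=(Q_1,\dots,Q_T):\R^s\to(\R^N)^T$ be quadratic. Call $y\in[N]^T$ \emph{matched} if there is $w\in\R^s$ such that $\norm{Q_j(w)-e_{y_j}}\le1/2$ for at least $T/2$ indices $j$. If at least a quarter of all $y$ are matched, then
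\begin{equation*}
s\ge T\big(\sqrt N/13-1\big).
\end{equation*}
\end{lemma}

\begin{proof}
We may assume $\sqrt N\ge13$. Let $r=\lceil T/2\rceil$. For each matched $y$, choose a vector $w$ and a set of $r$ indices as in the definition. There are at most $2^T\le4^r$ such sets, so one set $J$ is chosen by at least $4^{-r-1}N^T$ points $y$. Their restrictions to $J$ form a set $\mathcal Y\subset[N]^J$ with
\begin{equation*}
\abs{\mathcal Y}\ge4^{-r-1}N^r\ge(N/16)^r.
\end{equation*}

Let $V$ be the linear span of the tensors $\bigotimes_{j\in J}Q_j(w)$, $w\in\R^s$. This tensor is a homogeneous polynomial of degree $2r$ in $w$, so it lies in the span of the coefficients of its monomials. Therefore
\begin{equation*}
\dim V\le\binom{s+2r-1}{2r}\le\Big(e\Big(1+\frac{s}{2r}\Big)\Big)^{2r}.
\end{equation*}

Let $\Pi_V$ be the orthogonal projection onto $V$. The tensors $e_y=\bigotimes_{j\in J}e_{y_j}$, $y\in[N]^J$, form an orthonormal basis. A vector within distance $1/2$ of a unit vector makes an angle with it whose squared cosine is at least $3/4$. Cosines multiply under tensor products, so $\norm{\Pi_Ve_y}^2\ge(3/4)^r$ for $y\in\mathcal Y$. Hence
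\begin{equation*}
\dim V=\sum_{y\in[N]^J}\norm{\Pi_Ve_y}^2\ge(3N/64)^r.
\end{equation*}
The two bounds give $1+s/(2r)\ge\sqrt{3N}/(8e)\ge\sqrt N/13$. Since $2r\ge T$, the claim follows.
\end{proof}

The conclusion survives the removal of a subspace whose dimension is a fixed fraction of $D$.

\begin{lemma}\label{le:escape}
Let $N\ge128$, $D=dN$, and let $\phi$ be as in \eqref{eq:phi}. Let $Q:\R^s\to\R^D$ be quadratic, with $s<d(\sqrt N/13-1)$, and let $\Pi$ be an orthogonal projection of rank at most $D/128$. Then at least half of all $y\in[N]^d$ satisfy
\begin{equation*}
\norm{(\mathrm{Id}-\Pi)(Q(w)-\phi(y))}>1/4\qquad\text{for every }w\in\R^s.
\end{equation*}
\end{lemma}

\begin{proof}
Let $y$ be uniform. The mean of $\phi(y)$ has squared norm $d/N$. Its covariance matrix is block diagonal and is bounded by $\mathrm{Id}/N$. Thus
\begin{equation*}
\E\norm{\Pi\phi(y)}^2\le\frac{d+\operatorname{rank}\Pi}{N}\le\frac d{64},
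\end{equation*}
and $\norm{\Pi\phi(y)}^2\le d/16$ for at least three quarters of all $y$. If the lemma fails, at least a quarter of all $y$ have this property and also admit a $w$ that violates the displayed inequality of the lemma. For these $y$ and $w$,
\begin{equation*}
\norm{(\mathrm{Id}-\Pi)Q(w)-\phi(y)}^2=\norm{(\mathrm{Id}-\Pi)(Q(w)-\phi(y))}^2+\norm{\Pi\phi(y)}^2\le\frac1{16}+\frac d{16}\le\frac d8 .
\end{equation*}
At most $d/2$ of the $d$ blocks can then have squared error above $1/4$. So these $y$ are matched for the quadratic map $(\mathrm{Id}-\Pi)Q$, which contradicts Lemma \ref{le:quadratic}.
\end{proof}

The last lemma passes from derivatives to values. It uses two classical facts. The area formula states that $\int_\Omega\abs{\det\Psi'}=\int\#(\Omega\cap\Psi^{-1}(z))\,dz$ for a $C^1$ map $\Psi:\R^v\to\R^v$ and a Borel set $\Omega$. B\'ezout's inequality states that $v$ polynomial equations of degree at most $\Delta$ in $v$ real unknowns have at most $\Delta^v$ solutions with nonsingular Jacobian \citep[Section 11.5]{bochnak1998real}.

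\begin{lemma}\label{le:volume}
Let $G:\R^W\to\R^q$ be a polynomial map of degree at most $\Delta\ge1$, let $\Phi\in\R^{q\times D}$, and let $k\ge1$ and $\eta>0$. Suppose that, for every $\theta\in\R^W$ and $B\in\R^{W\times D}$, the absolute values of the $k\times k$ minors of $G'(\theta)B-\Phi$ sum to at least $\eta$. Then, for every $\rho>0$, the set
\begin{equation*}
A=\{a\in[0,1]^D:\ \norm{G(\theta)-\Phi a}<\rho\text{ for some }\theta\in\R^W\}
\end{equation*}
satisfies $\vol A\le\eta^{-1}q^k\,2^D(2\Delta)^{W+D}(2\rho)^k$.
\end{lemma}

\begin{proof}
Write $r(\theta,a)=G(\theta)-\Phi a$. For $\lambda>0$, let $A_\lambda$ be the set of $a\in[0,1]^D$ such that
\begin{equation*}
\norm{r(\theta,a)}^2+\lambda(\norm\theta+\sqrt W)^2<\rho^2\quad\text{for some }\theta .
\end{equation*}
These sets are relatively open and increase to $A$ as $\lambda\downarrow0$. It suffices to prove the bound for each $A_\lambda$.

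Let $a\in A_\lambda$ and $u\in[0,1]^W$. The function $\theta\mapsto\norm{r(\theta,a)}^2+\lambda\norm{\theta-u}^2$ attains its minimum, which is below $\rho^2$. A minimizer therefore satisfies $\norm{r(\theta,a)}<\rho$ and the first-order condition
\begin{equation*}
u=\Gamma(\theta,a)\coloneqq\theta+\lambda^{-1}G'(\theta)^\top r(\theta,a).
\end{equation*}
Define
\begin{equation*}
\Omega=\{(\theta,a):\ a\in[0,1]^D,\ \Gamma(\theta,a)\in[0,1]^W,\ \norm{r(\theta,a)}<\rho\}.
\end{equation*}
The image of $\Omega$ under $(\theta,a)\mapsto(\Gamma(\theta,a),a)$ contains $[0,1]^W\times A_\lambda$. Writing $\Gamma_\theta$ and $\Gamma_a$ for the partial Jacobians, the area formula gives
\begin{equation}\label{eq:area}
\vol A_\lambda\le\int_\Omega\abs{\det\Gamma_\theta}.
\end{equation}

For $I\subset[q]$ and $J\subset[D]$ of size $k$, consider the polynomial map
\begin{equation*}
\Psi_{I,J}(\theta,a)=\big(\Gamma(\theta,a),\ (r_i(\theta,a))_{i\in I},\ (a_j)_{j\notin J}\big)
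\end{equation*}
from $\R^{W+D}$ to itself. Where $\Gamma_\theta$ is invertible, put $B=-\Gamma_\theta^{-1}\Gamma_a$. The Schur complement formula gives
\begin{equation*}
\abs{\det\Psi_{I,J}'}=\abs{\det\Gamma_\theta}\,\abs{\det(G'(\theta)B-\Phi)_{I,J}}.
\end{equation*}
By the hypothesis, $\eta\abs{\det\Gamma_\theta}\le\sum_{I,J}\abs{\det\Psi_{I,J}'}$. This also holds, trivially, where $\Gamma_\theta$ is singular.

The coordinates of $\Psi_{I,J}$ have degree at most $2\Delta$. Each point therefore has at most $(2\Delta)^{W+D}$ preimages at which the Jacobian is nonsingular. Moreover, $\Psi_{I,J}(\Omega)$ lies in the box $[0,1]^W\times[-\rho,\rho]^k\times[0,1]^{D-k}$. The area formula, applied to the part of $\Omega$ where the Jacobian is nonsingular, yields
\begin{equation*}
\int_\Omega\abs{\det\Psi_{I,J}'}\le(2\Delta)^{W+D}(2\rho)^k.
\end{equation*}
There are at most $q^k2^D$ pairs $(I,J)$. Sum over them and use \eqref{eq:area}.
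\end{proof}

\subsection{Lemmas used in the upper bounds}

We use without comment that two units carry a number $u=\sigma(u)-\sigma(-u)$ through a layer, and that an MLP can be padded to a larger width and depth.

Part (a) of the next lemma is due to \citet{daubechies2022nonlinear}; it is the case of two hidden layers in \citet[Lemma 4.2]{yang2025optimal}. Part (b) is \citet[Proposition 3]{yarotsky2017error}, in the fully connected form of \citet[Lemma 7]{tang2025}.

\begin{lemma}\label{le:known}
\begin{enumerate}
\item[(a)] A continuous piecewise affine function on a compact interval with at most $b$ breakpoints is represented exactly by an MLP of depth $2$ and width at most $C\sqrt{b+1}$, where $C$ is absolute.
\item[(b)] For $B\ge1$ and $\delta\in(0,1)$, an MLP of bounded width and depth at most $C(B)(\log(1/\delta)+1)$ approximates $(u,v)\mapsto uv$ on $[-B,B]^2$ with error $\delta$.
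\end{enumerate}
\end{lemma}

\begin{lemma}\label{le:batch}
Let $T,P\ge1$ and $N,R,w\ge2$ be integers, and let $g_1,\dots,g_T\in\mathcal S_N$. There are $\tilde g_j\in\mathcal S_N$ with $\norm{\tilde g_j-g_j}_\infty\le R^{-P}$ such that an MLP with $T$ outputs and
\begin{equation*}
H\le C\big(\sqrt{N/w}+TR\big),\qquad L\le C(T+wP)
\end{equation*}
computes $(\tilde g_1(x_1),\dots,\tilde g_T(x_T))$ on $[-1,1]^T$. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
First consider one spline. Rescale its argument $u$ so that the knots are $1,\dots,N$, and let $\Lambda(u)=\sigma(1-\abs u)$. Replace the value at knot $m$ by a number $\tilde a_m\in[0,1)$ that has $P$ digits in base $R$ and differs from it by at most $R^{-P}$. Set $\tilde a_m=0$ for $m>N$. Then $\tilde g=\sum_{0\le b<N/w}\tilde g^{(b)}$, where
\begin{equation*}
\tilde g^{(b)}(u)=\sum_{i=1}^w\tilde a_{bw+i}\,\Lambda(u-bw-i)
\end{equation*}
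vanishes outside $E_b=[bw,bw+w+1]$. Let $\xi^{(b)}\in[0,1)$ be the number whose $wP$ digits are those of $\tilde a_{bw+1},\dots,\tilde a_{bw+w}$, in this order.

\emph{Decoding.} Let $\chi(v)=\sigma(R^{wP}v+1)-\sigma(R^{wP}v)$. This function takes values in $[0,1]$ and equals $\mathbf 1\{v\ge0\}$ at multiples of $R^{-wP}$. Given $(\xi,t)\in\R^2$, put $\xi_0=\xi$ and, for $l\in[wP]$ and $\nu\in[R-1]$,
\begin{equation*}
\chi_{l,\nu}=\chi(R\xi_{l-1}-\nu),\qquad \xi_l=R\xi_{l-1}-\sum_{\nu=1}^{R-1}\chi_{l,\nu}.
\end{equation*}
Define
\begin{equation*}
\mathcal D(\xi,t)=\sum_{i=1}^w\sum_{k=1}^PR^{-k}\sum_{\nu=1}^{R-1}\sigma\big(\chi_{(i-1)P+k,\nu}-\abs{t-i}\big).
\end{equation*}
Each value of $l$ takes two layers of $\mathcal O(R)$ units, which also carry $t$, the current remainder and the partial sum. So $\mathcal D$ is an MLP of width $\mathcal O(R)$ and depth $\mathcal O(wP)$.

If $\xi\in[0,1)$ is a multiple of $R^{-wP}$, then every $\chi_{l,\nu}$ is $0$ or $1$, and $\sum_\nu\chi_{l,\nu}$ is the $l$th digit of $\xi$. In that case $\sigma(\chi_{l,\nu}-\abs{t-i})=\chi_{l,\nu}\Lambda(t-i)$. Consequently,
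\begin{equation}\label{eq:decode}
\mathcal D(\xi^{(b)},u-bw)=\tilde g^{(b)}(u),\qquad \mathcal D(0,t)=0,\qquad \mathcal D(\xi,0)=\mathcal D(\xi,w+1)=0.
\end{equation}
The last identity holds for every real $\xi$, because $\chi\le1\le\abs{t-i}$ for $t\in\{0,w+1\}$.

\emph{Retrieval.} The intervals $E_b$ with $b$ of a given parity are separated by gaps of length $w-1\ge1$. For each parity that occurs, define a continuous piecewise affine curve $u\mapsto(\xi(u),t(u))$ as follows. On $E_b$ it equals $(\xi^{(b)},u-bw)$. Between $E_b$ and $E_{b+2}$ it follows the three segments
\begin{equation*}
(\xi^{(b)},w+1)\to(0,w+1)\to(0,0)\to(\xi^{(b+2)},0).
\end{equation*}
It is constant before the first interval and after the last. By \eqref{eq:decode}, $\mathcal D(\xi(u),t(u))$ equals, for every $u$, the sum of the $\tilde g^{(b)}(u)$ of that parity. Each coordinate of the curve has $\mathcal O(N/w+1)$ breakpoints. By Lemma \ref{le:known}(a), it takes two layers of width $\mathcal O(\sqrt{N/w}+1)$.

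\emph{Scheduling.} The $T$ splines give at most $4T$ such coordinates. Evaluate them one after another, using $\mathcal O(T)$ further units per layer to carry the inputs and the results. This takes at most $8T$ layers. Then run the at most $2T$ copies of $\mathcal D$ in parallel, with width $\mathcal O(TR)$ and depth $\mathcal O(wP)$, and add the two parities for each spline.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{th:general}}\label{proof:general}

\begin{proof}
Let $s=2U+d+2$, and take $N_0\ge104^2$. If $s\ge d(\sqrt N/13-1)$, then $2U\ge d(\sqrt N/13-4)\ge d\sqrt N/26$, which is the first alternative. Assume from now on that
\begin{equation}\label{eq:small}
s<d(\sqrt N/13-1).
\end{equation}
Then $L\le U\le D$ and $W\le(U+1)(U+d+1)\le D^2$. All constants below are absolute. The proof has four steps.

\textbf{Step 1: $D\le CWL$.} Consider the targets $f_a$ with $a_{j,1}=0$ for all $j$ and all other coefficients in $\{3i/D:\ i=0,\dots,\lfloor D/3\rfloor\}$. There are at least $(D/3)^{D-d}\ge D^{D/4}$ of them. The coefficient $a_{j,m}$ is the value of $f_a$ at the grid point with $y_j=m$ and all other coordinates of $y$ equal to $1$. The error is at most $1/D$. So $a$ is determined by comparing the outputs of an approximating network, at these at most $D$ points, with the thresholds $(3i+3/2)/D$. By both parts of Lemma \ref{le:signs}, these comparisons have at most
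\begin{equation*}
(12DUL)^{WL}\,\big(12D^2(L+1)\big)^W\le D^{CWL}
\end{equation*}
outcomes. This proves the claim.

\textbf{Step 2: a small set of test points.} For $\theta^0,\theta\in\R^W$, $B\in\R^{W\times D}$ and $y\in[N]^d$, put
\begin{equation*}
v_y(\theta^0,\theta,B)=B^\top\nabla_\theta F_{\gamma(\theta^0,\x_y)}(\theta,\x_y)-\phi(y)\in\R^D.
\end{equation*}
Here $\theta^0$ sets the gates, and the gradient is taken at $\theta$ with the gates held fixed. For an orthogonal projection $\Pi$ of rank at most $D/128$, consider
\begin{equation}\label{eq:sets}
\big\{y\in[N]^d:\ \norm{(\mathrm{Id}-\Pi)v_y(\theta^0,\theta,B)}^2>1/16\big\}.
\end{equation}
By \eqref{eq:cone}, \eqref{eq:small} and Lemma \ref{le:escape}, each such set contains at least half of $[N]^d$.

We count the distinct sets \eqref{eq:sets}. By Lemma \ref{le:signs}(b), the gates on the whole grid take at most $(12N^dUL)^{WL}$ values. Once they are fixed, the set is determined by the signs of $N^d$ polynomials of degree at most $2L+4$ in the entries of $(\theta,B,\Pi)$. There are $W+WD+D^2\le3D^3$ such entries. Since $\log N^d\le D$ and $WL\le D^3$, Lemma \ref{le:signs}(a) shows that there are at most $2^{CD^4}$ sets in total.

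A sample of $D^5$ independent uniform points misses a given set \eqref{eq:sets} with probability at most $2^{-D^5}$. If $N_0$ is large enough, a union bound gives a set $S\subset[N]^d$ of size $q\le D^5$ that meets all of them. (This is the usual construction of an $\varepsilon$-net; see \citealp{haussler1987nets}.)

\textbf{Step 3: the targets served by one activation pattern.} Fix $\theta^0$. Define a polynomial map $G:\R^W\to\R^q$ of degree at most $L+1$, and a matrix $\Phi\in\R^{q\times D}$, by
\begin{equation*}
G(\theta)=\big(F_{\gamma(\theta^0,\x_y)}(\theta,\x_y)\big)_{y\in S},\qquad \Phi=\big(\phi(y)^\top\big)_{y\in S}.
\end{equation*}
For any $\theta$ and $B$, the rows of $G'(\theta)B-\Phi$ are the vectors $v_y(\theta^0,\theta,B)$, $y\in S$. Let $k=\lceil D/128\rceil$, and select $k$ rows one at a time. At each stage, take $\Pi$ to be the projection onto the span of the rows already selected. Its rank is at most $k-1\le D/128$. By Step 2, some row lies at distance more than $1/4$ from this span, and we select that row.

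The selected rows have Gram determinant at least $4^{-2k}$. By the Cauchy--Binet formula, the squares of their $k\times k$ minors sum to at least $4^{-2k}$, so the absolute values sum to at least $4^{-k}$. We apply Lemma \ref{le:volume} with $\eta=4^{-k}$ and $\rho=2\sqrt q\,D^{-p}$. It shows that the set of $a\in[0,1]^D$ with $\norm{G(\theta)-\Phi a}<\rho$ for some $\theta$ has volume at most
\begin{equation}\label{eq:onepattern}
4^kq^k2^D(2L+2)^{W+D}\big(4\sqrt q\,D^{-p}\big)^k\le D^{C(W+D)-pk}.
\end{equation}

\textbf{Step 4: summing over patterns.} The map $G$ depends on $\theta^0$ only through its gates on $S$. By Lemma \ref{le:signs}(b), at most $(12qUL)^{WL}\le D^{CWL}$ different maps arise. Let $a\in[0,1]^D$, and let $\theta^0$ approximate $f_a$ with error $D^{-p}$. The corresponding map satisfies $G(\theta^0)=(F(\theta^0,\x_y))_{y\in S}$, so $\norm{G(\theta^0)-\Phi a}<\rho$. The sets of Step 3 therefore cover $[0,1]^D$. Comparing volumes by means of \eqref{eq:onepattern}, we obtain
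\begin{equation*}
\frac{Dp}{128}\le pk\le C(WL+D).
\end{equation*}
By Step 1, the right side is at most $CWL$. This is the second alternative.
\end{proof}

\subsection{Proof of Theorem \ref{th:mlp}}\label{proof:mlp}

\begin{proof}
(a) We first check that $H\ge d$. Let $g\in\mathcal S_N$ vanish at $\pm1$ and equal $1$ at the other knots, and let $f(\x)=\sum_jg(x_j)$. Then $f(\mathbf 0)=d$, while $f\le d-1$ on the boundary of the cube. If $H<d$, the first weight matrix has a nonzero kernel, so the network is constant on a line through the origin. Its error is then at least $1/2>D^{-p}$. Hence $H\ge d$, and \eqref{eq:WL} gives $WL\le4U^2$. By Theorem \ref{th:general},
\begin{equation*}
U\ge c\min\big\{d\sqrt N,\sqrt{Dp}\big\}=c\sqrt{D\min\{d,p\}}.
\end{equation*}

(b) There are two cases.

\textbf{Case 1: $p\ge d$.} Place $d$ networks from Lemma \ref{le:known}(a) side by side. This represents every member of $\mathcal S_{N,d}$ exactly, with $L=2$ and $H\le Cd\sqrt N$.

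\textbf{Case 2: $p<d$ and $N\ge d^4$.} Apply Lemma \ref{le:batch} with
\begin{equation*}
T=d,\qquad R=\lceil N^{1/8}\rceil,\qquad P=\lceil12p\rceil,\qquad w=\lceil2d/p\rceil,
\end{equation*}
and add the outputs. Since $D\le N^{5/4}$, the error is at most $dR^{-P}\le N^{1/4-3p/2}\le D^{-p}$. We have $wP\le39d$ and $dR\le2N^{3/8}\le2\sqrt{N/d}$. Thus $L\le Cd$ and $H\le C\sqrt{Np/d}$, so $HL\le C\sqrt{Dp}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:affine}}

The reduction to linear functionals below is the argument of Smolyak and \citet{bakhvalov1971optimality} for linear problems on symmetric convex sets.

\begin{proof}
Fix a smooth function $\psi$ with compact support in $(-1,1)^{d_*}$ and $\psi(\mathbf 0)=1$. Choose $\kappa>0$ so that $\kappa\psi\in\mathcal W^{\beta,\infty}([-1,1]^{d_*})$. Put
\begin{equation*}
K=\big\lfloor(\kappa/(4\epsilon))^{1/\beta}\big\rfloor,\qquad N=K^{d_*},\qquad \alpha=\kappa K^{-\beta}\ge4\epsilon.
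\end{equation*}
Divide $[-1,1]^{d_*}$ into $N$ equal cubes with centers $\mathbf t_1,\dots,\mathbf t_N$. For $a\in[-1,1]^{TN}$, the functions
\begin{equation*}
f_{j,a}(\x^j)=\alpha\sum_{m=1}^Na_{j,m}\,\psi\big(K(\x^j-\mathbf t_m)\big)
\end{equation*}
belong to $\mathcal W^{\beta,\infty}([-1,1]^{d_*})$. For $y\in[N]^T$, let $\x_y=(\mathbf t_{y_1},\dots,\mathbf t_{y_T})$ and $\phi(y)=(e_{y_1},\dots,e_{y_T})$. The sum of the components at $\x_y$ is $\alpha\,\phi(y)^\top a$. The weights assigned to these components have the form $\theta^0+Ba$ for a fixed matrix $B$.

Fix $y$. Let $h\in\R^{U+d+1}$ list the constant, the inputs and the values of the hidden units at $(\theta^0,\x_y)$. For $i\in[U+1]$, define the linear functional
\begin{equation*}
\ell_i(a)=\sum_{l\to i}(Ba)_{il}\,h_l .
\end{equation*}
Suppose that $\norm a_\infty\le1$ and that every $\ell_i(a)$ vanishes. By induction over the layers in \eqref{eq:unit}, every unit takes the same value at $\x_y$ under $\theta^0+Ba$ and $\theta^0-Ba$ as under $\theta^0$. This uses no property of the activation functions. The common output is within $T\epsilon$ of both $\alpha\phi(y)^\top a$ and $-\alpha\phi(y)^\top a$. Hence $\abs{\phi(y)^\top a}\le T\epsilon/\alpha\le T/4$.

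On the common kernel of the $\ell_i$, the functional $\phi(y)^\top$ thus has norm at most $T/4$ with respect to $\norm\cdot_\infty$. Extend it from this kernel by the Hahn--Banach theorem. The extension differs from $\phi(y)^\top$ by a linear combination $\sum_i\delta_i\ell_i$. In other words,
\begin{equation*}
\big\lVert B^\top(\delta_ih_l)_{l\to i}-\phi(y)\big\rVert_1\le T/4 .
\end{equation*}
At least $T/2$ blocks of this difference have $\ell_1$ norm, and hence Euclidean norm, at most $1/2$. So every $y$ is matched for the quadratic map $(\delta,h)\mapsto B^\top(\delta_ih_l)_{l\to i}$. Lemma \ref{le:quadratic} gives
\begin{equation*}
2U+Td_*+2\ge T(\sqrt N/13-1).
\end{equation*}
For $\epsilon_0$ small enough, $\sqrt N\ge26(d_*+3)$ and $N\ge c\epsilon^{-d_*/\beta}$. Then $U\ge T\sqrt N/52\ge cT\epsilon^{-d_*/(2\beta)}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:free}}

\begin{proof}
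Let $K=\lceil C_1\epsilon^{-1/\beta}\rceil$ with $C_1=C_1(\beta,d_*)\ge3$, and let $N=K^{d_*}\ge T^4$. Let $\Lambda_1,\dots,\Lambda_K$ be the hat functions of $K$ equally spaced knots in $[-1,1]$. Fix a component $f_j$ and write $\mathbf u$ for its argument. For $\mathbf m\in[K]^{d_*}$, write its Taylor polynomial of degree $\beta-1$ at the grid point indexed by $\mathbf m$ as $\sum_{\abs{\boldsymbol\alpha}<\beta}c_{\mathbf m,\boldsymbol\alpha}\mathbf u^{\boldsymbol\alpha}$. The coefficients satisfy $\abs{c_{\mathbf m,\boldsymbol\alpha}}\le C$. The products of hat functions form a partition of unity, so Taylor's theorem shows that
\begin{equation*}
\bar f_j(\mathbf u)=\sum_{\mathbf m}\ \sum_{\abs{\boldsymbol\alpha}<\beta}c_{\mathbf m,\boldsymbol\alpha}\,\mathbf u^{\boldsymbol\alpha}\prod_{i=1}^{d_*}\Lambda_{m_i}(u_i)
\end{equation*}
is within $CK^{-\beta}$ of $f_j$. We choose $C_1$ so that this is at most $\epsilon/2$.

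We next express $\bar f_j$ through univariate splines. For $r\in\{0,1,2\}$, the functions $\Lambda_m$ with $m\equiv r\pmod3$ have disjoint closed supports. Let $B_r$ be their sum. Let $A_r$ be a spline on the same knots, with values in $[1,K]$, that equals $m$ on the support of each such $\Lambda_m$. The affine map $\iota(\mathbf m)=1+\sum_iK^{i-1}(m_i-1)$ is a bijection from $[K]^{d_*}$ to $[N]$ and sends $[1,K]^{d_*}$ into $[1,N]$. Let $s_{\boldsymbol\alpha}$ be the linear spline on the knots $1,\dots,N$ with $s_{\boldsymbol\alpha}(\iota(\mathbf m))=c_{\mathbf m,\boldsymbol\alpha}$. Then
\begin{equation}\label{eq:reduction}
\bar f_j(\mathbf u)=\sum_{\mathbf r\in\{0,1,2\}^{d_*}}\ \sum_{\abs{\boldsymbol\alpha}<\beta}
s_{\boldsymbol\alpha}\Big(\iota\big(A_{r_1}(u_1),\dots,A_{r_{d_*}}(u_{d_*})\big)\Big)\,\mathbf u^{\boldsymbol\alpha}\prod_{i=1}^{d_*}B_{r_i}(u_i).
\end{equation}
Indeed, if the last product is nonzero, it equals $\prod_i\Lambda_{m_i}(u_i)$ for a unique $\mathbf m\equiv\mathbf r\pmod 3$, and then $A_{r_i}(u_i)=m_i$.

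Apply Lemma \ref{le:batch} twice, after affine rescaling of arguments and values, with $R=\lceil N^{1/8}\rceil$, $w=\lceil\tau\rceil+1$ and a constant $P$ chosen below. The first application evaluates the $A_r$ and $B_r$ at all coordinates of all blocks. The second evaluates the $s_{\boldsymbol\alpha}$ for all $j$ and $\mathbf r$. Each involves $\mathcal O(T)$ splines with at most $N$ knots, and $\mathcal O(T)$ further units carry the values needed later.

The approximations of the $A_r$ stay in $[1,K]$. So the arguments of the $s_{\boldsymbol\alpha}$ stay in $[1,N]$ and have error at most $d_*NR^{-P}$. The $s_{\boldsymbol\alpha}$ have Lipschitz constant at most $C$, so every factor in \eqref{eq:reduction} is obtained with error at most $CN^{1-P/8}$. Since $\epsilon\ge N^{-\beta/d_*}$ and $N\ge3$, a constant $P=P(\beta,d_*)$ makes the total effect on \eqref{eq:reduction} at most $\epsilon/4$.

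It remains to form $\mathcal O(T)$ products, each of at most $\beta+d_*$ bounded factors. By Lemma \ref{le:known}(b), this takes width $\mathcal O(T)$ and depth $\mathcal O(\log(1/\epsilon)+1)$, with an error of at most $\epsilon/4$ per component. The resulting $\tilde f_j$ depends only on $\x^j$ and is within $\epsilon$ of $f_j$.

The depth is $\mathcal O(\tau)$ and the width is $\mathcal O(\sqrt{N/\tau}+TR)$. Finally, $\tau\le CN^{1/4}$, so $TR\le2N^{3/8}\le C\sqrt{N/\tau}$. Since $N\le C\epsilon^{-d_*/\beta}$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:rate}}

\begin{proof}
Let $\mathcal F$ be the class of functions computed by the MLP, and let $V$ be the VC dimension of their subgraphs. For a bounded response and a truncated least squares estimator, \citet[Theorem 11.5]{gyorfi2002distribution} give
\begin{equation*}
\E\norm{\hat f-f_*}_{L_2(X)}^2\le C(M)\,\frac{V\log n}{n}+2\inf_{f\in\mathcal F}\norm{f-f_*}_{L_2(X)}^2 .
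\end{equation*}
By \citet{bartlett2019nearly}, $V\le CWL\log W$. Here $d=Td_*\le CH$, so $WL\le CH^2L^2\le C\tau\epsilon^{-d_*/\beta}$, and $\log W\le C\log n$.

For the second term, take $\sum_j\tilde f_j$ from Theorem \ref{th:free} and adjust the output bias so that its difference from $f_*$ has mean zero. By the independence of the blocks, the squared $L_2(X)$ error is then
\begin{equation*}
\sum_{j=1}^T\operatorname{Var}\big(\tilde f_j(\mathbf X^j)-f_j(\mathbf X^j)\big)\le T\epsilon^2 .
\end{equation*}
The result follows from $\epsilon^{-d_*/\beta}/n=\epsilon^2=n^{-2\beta/(2\beta+d_*)}$ and $\tau\le T+\log n$.
\end{proof}

\end{document}
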